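\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{maintheorem}{Main Theorem}
\renewcommand{\themaintheorem}{\Roman{maintheorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Existence of finite-dimensional filters on Stiefel and Grassmann manifolds with weakly correlated noise}
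\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With independent noises, a non-degenerate diffusion on a closed connected manifold, observed through a non-constant sensor, has no finite-dimensional filter. We show that this can fail under arbitrarily weak correlation. For Brownian motion on a sphere, a rotation group, or a Stiefel or Grassmann manifold, with its position observed in noise of correlation $\rho\in(-1,1)$, a finite-dimensional filter exists for some prior exactly when $\rho$ lies in an explicit sequence tending to zero. These filters are linear and have dimension $O(|\rho|^{-n})$, where $n$ is the state dimension. This order is optimal for linear filters: on any closed connected manifold, with a non-degenerate signal and a sensor that is an embedding, a correlation of $C^5$ size $\varepsilon$ requires size at least a constant times $\varepsilon^{-n}$. On spheres we find the exact minimal dimension among all smooth filters.
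\end{abstract}

\section{Introduction}

A filtering problem has a finite-dimensional filter when the conditional law of the state can be computed from finitely many recursively updated statistics. The classical examples are the Kalman--Bucy filter for Gaussian priors \cite{KB} and the Wonham filter for finite state spaces \cite{Wonham}. Brockett and Mitter proposed the estimation algebra as a tool for finding others \cite{Brockett,Mitter}; see \cite{KDY} for the present state of that program in Euclidean space. Kang, Salmon and Yau \cite{KSY} carried it to closed manifolds. For independent noises, they proved that a non-degenerate diffusion with a non-constant sensor has an infinite-dimensional estimation algebra, and they took this as an indication that closed manifolds carry no analogue of the Kalman filter. We ask how far these two statements extend when the noises are correlated.

Let $M$ be a closed connected manifold of dimension $n\ge1$. We consider the model
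\begin{equation}\label{eq:model}
\begin{split}
dX_t&=V_0(X_t)\,dt+\sum_{\alpha=1}^lV_\alpha(X_t)\circ dW^\alpha_t,\\
dY_t&=h(X_t)\,dt+dU_t .
\end{split}
\end{equation}
Here $h\colon M\to\R^m$, and $W$ and $U$ are standard Brownian motions with $d\langle W^\alpha,U^i\rangle_t=c_{\alpha i}(X_t)\,dt$. All coefficients are smooth. The signal is always assumed non-degenerate, that is, $V_1,\dots,V_l$ span every tangent space. The correlation enters only through the vector fields $B_i=\sum_\alpha c_{\alpha i}V_\alpha$. We call it \emph{imperfect} if $\sum_i\xi(B_i)^2<\sum_{\alpha\ge1}\xi(V_\alpha)^2$ for all covectors $\xi\ne0$. The setting of \cite{KSY} is $B=0$.

Our examples live on two families of matrix manifolds. Each comes with a space of matrices $\A$, vector fields $V_a$ for $a\in\A$, and constants $s,\gamma$.
\begin{itemize}
\item[(S)] $M=\{x\in\R^{p\times k}:x^\top x=I_k\}$, where $p\ge2$ and $1\le k\le p$, with $\det x=1$ if $k=p$. We take $\A=\R^{p\times k}$, $V_a(x)=a-xa^\top x$ and $(s,\gamma)=(1,p-1)$. This family includes the spheres and the groups $SO(p)$.
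\item[(G)] $M$ is the set of orthogonal projections of rank $k$ in $\R^p$, where $1\le k<p$. We take $\A$ to be the traceless symmetric matrices, $V_a(x)=ax+xa-2xax$ and $(s,\gamma)=(2,p)$.
\end{itemize}
Put $\ell_a(x)=\tr(a^\top x)$, and write $V_i,\ell_i$ when $a$ runs through an orthonormal basis of $\A$. For a gain $\kappa>0$ and independent Brownian motions $W,W'$, consider
\begin{equation}\label{eq:example}
\begin{split}
dX_t&=\sum_{i=1}^mV_i(X_t)\circ dW^i_t,\\
dY^i_t&=\kappa\,\ell_i(X_t)\,dt+\rho\,dW^i_t+\sqrt{1-\rho^2}\,dW'^i_t .
\end{split}
\end{equation}
The signal is Brownian motion for an invariant metric, and its position is observed in white noise. Neither the law of the signal nor the sensor depends on $\rho$.

Filters are defined in Section~\ref{sec:filters}. They are smooth and compute the whole conditional law for a given prior. A \emph{linear filter} is a finite-dimensional space of smooth functions that contains a probability density and is preserved by the Duncan--Mortensen--Zakai (DMZ) equation. It solves the problem exactly, for all time, for each prior density that it contains.

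\begin{maintheorem}\label{thm:I}
Consider \eqref{eq:example} with $|\rho|<1$, and put
\[
\rho_N=-\frac{\kappa}{\gamma+sN},\qquad N=0,1,2,\dots
\]
\begin{enumerate}
\item A finite-dimensional filter exists for some prior if and only if $\rho=\rho_N$ for some $N$.
\item For $\rho=\rho_N$ there is a linear filter $\calS_N$ with $\dim\calS_N\le C|\rho_N|^{-n}$, where $C$ depends only on $M$ and $\kappa$. The spaces $\calS_N$ contain the uniform density and increase to the space of all polynomials on $M$.
\item For the sphere $S^n$ in \textup{(S)} and $\rho=\rho_N$, the least dimension of a filter, over all priors and all filters, is
\[
\binom{N+n}{n}+\binom{N+n-1}{n}-1 .
\]
\end{enumerate}
\end{maintheorem}

The second result shows that, when the whole state is observed, no system has linear filters of smaller order.

\begin{maintheorem}\label{thm:II}
In \eqref{eq:model}, fix the signal and let $h$ be an embedding. There is $c_0>0$ such that, for every correlation, every linear filter $\calS$ satisfies
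\[
\varepsilon^n\dim\calS\ge c_0,\qquad \varepsilon=\max_i\|B_i\|_{C^5}.
\]
If the correlation is imperfect and the system is nonresonant (Definition~\ref{def:res}), then every filter of dimension $d$, linear or not, satisfies $\varepsilon^n(d+1)\ge c_0$.
\end{maintheorem}

For $n\ge2$ the nonresonance assumption cannot be dropped (Remark~\ref{rem:torus}). In contrast with the nonexistence of filters, the theorem of \cite{KSY} on the algebra itself survives until the correlation ceases to be imperfect.

\begin{maintheorem}\label{thm:III}
If the correlation in \eqref{eq:model} is imperfect and $h$ is not constant, then the estimation algebra is infinite-dimensional. For \eqref{eq:example} with $\rho=\pm1$ it is finite-dimensional.
\end{maintheorem}

Several ingredients come from earlier work. On the circle with $\rho=0$, \eqref{eq:example} is the phase demodulation problem, whose infinite system of Fourier coefficients was studied by Willsky \cite{Willsky}. The mechanism that makes this system terminate at $\rho_N$ is known in spectral theory as quasi-exact solvability \cite{Turbiner,GKO}, and the spaces $\calS_N$ are standard representations of $\mathfrak{so}(p,k)$ and $\mathfrak{sl}_p(\R)$. Lemma~\ref{lem:rank} is a version of Brockett's homomorphism principle, which underlies the nonexistence results of \cite{HMS,CMM}. The trial functions used for Main Theorem~\ref{thm:II} are suggested by commutator proofs of eigenvalue inequalities \cite{HS}.

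Among related exact filters, Rogers and Pitman \cite{RP} give the conditional law of the direction of a Brownian motion with drift given its radial part. That law lives on a sphere, but the dynamics of the direction depend on the observation. De Vecchi \cite{DV} constructs finite-dimensional solutions of the DMZ equation of a perturbed affine process, and Emerson \cite{Emerson} finds tuned finite realizations in quantum filtering. We are not aware of earlier examples of the form \eqref{eq:model} on a closed manifold with a fixed non-constant sensor and arbitrarily weak correlation, or of an earlier dimension bound in terms of the correlation.

\section{Filtering equations with correlated noise}

\subsection{Preliminaries and notation}

As in \cite{KSY}, we give $M$ the metric for which the generator of $X$ is $L=\frac12\Delta+F$, with $F$ a vector field. The pairing $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$, densities and formal adjoints refer to the Riemannian volume. Adjoints are extended complex linearly. Set
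\begin{gather*}
T_i=h^i+B_i\quad(1\le i\le m),\qquad T_0=L-\tfrac12\sum_{i=1}^mT_i^2,\\
L_i=T_i^*\quad(0\le i\le m).
\end{gather*}

\begin{definition}
The estimation algebra $\calE$ is the real Lie algebra of differential operators generated by $L_0,\dots,L_m$.
\end{definition}

For $B=0$ this is the algebra of \cite{KSY}. If the correlation is imperfect, $T_0$ has positive definite principal part, and we use the following standard consequences of elliptic theory and the Krein--Rutman theorem. The semigroup $e^{tT_0}$ on $C(M)$ is positive and analytic. The operators $L_0$ and $T_0$ have a common real, algebraically simple eigenvalue $\mu_0$, and all their other eigenvalues have smaller real part. The eigenfunctions $\psi$ of $L_0$ and $\chi$ of $T_0$ are smooth and positive. With $\langle\psi,1\rangle=\langle\psi,\chi\rangle=1$,
\begin{equation}\label{eq:KR}
e^{t(T_0-\mu_0)}\varphi\to\langle\varphi,\psi\rangle\chi\quad\text{uniformly as }t\to\infty .
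\end{equation}
Finally, $\psi$ depends continuously on $B$ in the $C^\infty$ topology.

\subsection{The DMZ equation and finite-dimensional filters}\label{sec:filters}

Let $\pi_t$ be the law of $X_t$ given the observations up to time $t$. There is a measure $\QQ$, equivalent to the original one on each finite horizon, under which $Y$ is a Brownian motion. The corresponding unnormalized law $\sigma_t$, with $\pi_t=\sigma_t/\sigma_t(1)$, satisfies the DMZ equation
\[
d\sigma_t(\varphi)=\sigma_t(L\varphi)\,dt+\sum_{i=1}^m\sigma_t(T_i\varphi)\,dY^i_t
\]
for $\varphi\in C^\infty(M)$; see \cite{Pardoux}, \cite[Ch.~3]{BC} and \cite{Gyongy}. Writing $Y^0_t=t$ and passing to Stratonovich form, we get
\begin{equation}\label{eq:KS}
d\pi_t(\varphi)=\sum_{i=0}^m\big(\pi_t(T_i\varphi)-\pi_t(T_i1)\pi_t(\varphi)\big)\circ dY^i_t .
\end{equation}

\begin{definition}\label{def:filter}
A filter of dimension $d$ for a prior $\pi_0$ consists of an open set $O\subset\R^d$, a point $\theta_0\in O$, smooth vector fields $v_0,\dots,v_m$ on $O$, and functions $P_\varphi\in C^\infty(O)$ for $\varphi\in C^\infty(M)$, such that the solution of $d\theta_t=\sum_{i=0}^mv_i(\theta_t)\circ dY^i_t$ satisfies $\pi_t(\varphi)=P_\varphi(\theta_t)$ almost surely until it leaves $O$.

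A linear filter is a finite-dimensional space $\calS\subset C^\infty(M)$ that contains a probability density and is invariant under $L^*,L_1,\dots,L_m$.
\end{definition}

The prior may be any probability measure, and a filter need only work up to an exit time. The filters we construct work for all time.

\begin{lemma}\label{lem:linear}
Let $\calS$ be a linear filter containing the prior density $w_0$. For all $t\ge0$, the density of $\sigma_t$ is the solution of the linear equation
\[
dw_t=L^*w_t\,dt+\sum_{i=1}^mL_iw_t\,dY^i_t
\]
in $\calS$. In particular, there is a filter of dimension $\dim\calS-1$.
\end{lemma}

\begin{proof}
We use the usual duality argument. For a step function $u$ with values in $\R^m$, let $e_t=\exp(\int_0^tu\cdot dY-\frac12\int_0^t|u|^2)$. By It\^o's formula, the signed measures $\varphi\mapsto\EE_\QQ[e_t\sigma_t(\varphi)]$ and $\varphi\mapsto\EE_\QQ[e_t\langle w_t,\varphi\rangle]$ both solve
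\[
\tfrac{d}{dt}\nu_t(\varphi)=\nu_t\Big(L\varphi+\sum_{i\ge1}u_i(t)T_i\varphi\Big),\qquad\nu_0=\pi_0 .
\]
Testing against solutions of the backward parabolic equation shows that they agree. The variables $e_t$ are total among square integrable functionals of $Y|_{[0,t]}$, so $\sigma_t(\varphi)=\langle w_t,\varphi\rangle$. The normalized density then solves \eqref{eq:KS}, which is an equation with quadratic vector fields on the hyperplane $\{w\in\calS:\langle w,1\rangle=1\}$.
\end{proof}

\section{Necessary conditions for a filter}

In this section the correlation is imperfect. We put
\[
\calT=\calE\psi+\R\psi\subset C^\infty(M).
\]
This space does not depend on the prior.

\begin{lemma}\label{lem:rank}
If some prior has a filter of dimension $d$, then $\dim\calT\le d+1$.
\end{lemma}

\begin{proof}
Let $\calI$ be the ideal of those $f\in C^\infty(O)$ for which, almost surely, $f(\theta_t)=0$ up to the exit time. Suppose that $\sum_{i=0}^m\int f_i(\theta_t)\circ dY^i_t$ vanishes up to that time. Its quadratic variation gives $f_i\in\calI$ for $i\ge1$, and then also $f_0\in\calI$. Applied to $f(\theta_t)$ with $f\in\calI$, this shows that each $v_i$ preserves $\calI$.

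Say that a vector field $v$ preserving $\calI$ \emph{represents} an operator $A$ if
\begin{equation}\label{eq:rep}
vP_\varphi\equiv P_{A^*\varphi}-P_{A^*1}P_\varphi\pmod\calI
\end{equation}
for all $\varphi$. By \eqref{eq:KS} and the first paragraph, $v_i$ represents $L_i$. Note that $P_\varphi$ is linear in $\varphi$ modulo $\calI$. If $v,v'$ represent $A,A'$, then applying \eqref{eq:rep} twice and antisymmetrizing shows that $[v,v']$ represents $[A',A]$. Hence each $A\in\calE$ is represented by some $v_A$.

Let $\vartheta(t)$, $0\le t\le t_0$, be a short integral curve of $v_0$ starting at $\theta_0$. By the support theorem \cite{SV}, $\theta_t$ stays within any prescribed distance of this curve with positive probability. So $\calI$ vanishes on the curve, and $\nu_t(\varphi)=P_\varphi(\vartheta(t))$ defines a probability measure. By \eqref{eq:rep}, for any $A_0,\dots,A_d\in\calE$ and $\varphi_0,\dots,\varphi_d$,
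\begin{equation}\label{eq:det}
\det\big(\nu_t(A_i^*\varphi_j)-\nu_t(A_i^*1)\nu_t(\varphi_j)\big)_{i,j=0}^d=0,
\end{equation}
because the entries are the pairings $dP_{\varphi_j}(v_{A_i})$ in $\R^d$.

Equation \eqref{eq:rep} also gives $\frac d{dt}\nu_t(\varphi)=\nu_t(T_0\varphi)-\nu_t(T_01)\nu_t(\varphi)$. An integrating factor makes this linear, and duality yields
\[
\nu_t(\varphi)=\pi_0(e^{tT_0}\varphi)/\pi_0(e^{tT_0}1).
\]
The right side is real analytic on $(0,\infty)$, so it satisfies \eqref{eq:det} for all $t>0$. By \eqref{eq:KR} it tends to $\langle\varphi,\psi\rangle$. Thus the functions $A\psi-\langle A\psi,1\rangle\psi$, $A\in\calE$, span a space of dimension at most $d$.
\end{proof}

\begin{definition}\label{def:res}
The system is nonresonant if $\mu+\mu'-\mu_0$ is not an eigenvalue of $L_0$ whenever $\mu,\mu'$ are eigenvalues of $L_0$, possibly equal, that differ from $\mu_0$.
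\end{definition}

\begin{lemma}\label{lem:res}
If the system is nonresonant and $\dim\calT<\infty$, then $\calT$ is a linear filter.
\end{lemma}

\begin{proof}
Let $D=L_0-\mu_0$. Since $DA\psi=[L_0,A]\psi$, the operator $D$ preserves $\calT$. For $A,A'\in\calE$, the class of $AA'\psi$ modulo $\calT$ is symmetric in $A,A'$, and it vanishes if $A'\psi\in\R\psi$. It therefore defines a bilinear map $\Phi(A\psi,A'\psi)$ on $\calT/\R\psi$ with values in $C^\infty(M)/\calT$. The Leibniz rule for $\ad L_0$ gives
\[
D\Phi(u,u')=\Phi(Du,u')+\Phi(u,Du').
\]
Suppose $\Phi\ne0$. Then $D$ has an eigenvalue on the span of the image of $\Phi$, and it is a sum of two eigenvalues of $D$ on $\calT/\R\psi$. These two are nonzero, since $\mu_0$ is algebraically simple. All three are eigenvalues of $D$ on $C^\infty(M;\mathbb C)$, since they occur in quotients of finite-dimensional invariant subspaces. This contradicts nonresonance. So $\calT$ is invariant under $\calE$, and hence under $L^*=L_0+\frac12\sum_{i\ge1}L_i^2$.
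\end{proof}

The next proposition is not needed for the main theorems, but it explains the form of the examples. Its first part includes the nonexistence of filters for $B=0$.

\begin{proposition}\label{prop:small}
Fix the signal and the sensor.
\begin{enumerate}
\item If $h$ is not constant, then for each $d$ there is a $C^\infty$ neighborhood of $B=0$ in which no prior has a filter of dimension $d$.
\item If $h$ is an immersion, the following holds in a $C^\infty$ neighborhood of $B=0$. If the $B_i$ span every tangent space and some prior has a finite-dimensional filter, then a Lie group acts transitively on $M$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) For $B=0$, it is shown in \cite{KSY} that iterating $f\mapsto[[L_0,f],f]=|\grad f|^2$ from a non-constant $h^i$ gives infinitely many linearly independent functions in $\calE$. Since $\psi>0$, there are $d+2$ Lie polynomials in $L_0,\dots,L_m$ that send $\psi$ to independent functions. Independence persists for small $B$, and Lemma~\ref{lem:rank} applies.

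2) For small $B$, the map $(L_i\psi/\psi)_{i\ge1}$ is close to $h$, so it is an immersion. An operator of order at most one is then determined by its values on $\psi,L_1\psi,\dots,L_m\psi$. For $A\in\calE$ these values lie in $\calT+\sum_iL_i\calT$, because $AL_i\psi=L_iA\psi+[A,L_i]\psi$. This space is finite-dimensional. Hence $L_1,\dots,L_m$, and so also $B_1,\dots,B_m$, generate a finite-dimensional Lie algebra. Since $M$ is compact, the latter integrates to a group action \cite{Palais}. Its orbits are open, so it is transitive.
\end{proof}

\section{Existence of finite-dimensional filters}

We now prove Main Theorem~\ref{thm:I}. In \eqref{eq:example} we have $L=\frac12\sum_iV_i^2$ and $B_i=\rho V_i$. In both families, $a\mapsto V_a(x)$ is a symmetric linear map of $\A$ with image $T_xM$. In (G) it is the orthogonal projection, and in (S) it restricts to $v\mapsto v+xx^\top v$ on $T_xM$. So the signal is non-degenerate, and the correlation is imperfect when $|\rho|<1$.

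\subsection{Construction of the filters}

\begin{lemma}\label{lem:ops}
We have $L^*=L$ and $L\ell_a=-\beta\ell_a$ for a constant $\beta$. Moreover,
\begin{equation}\label{eq:ops}
\begin{split}
L_i&=-\rho V_i+(\kappa+\gamma\rho)\ell_i\qquad(i\ge1),\\
L_0&=(1-\rho^2)L+\mathrm{const}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
In (S), let $G$ consist of the maps $x\mapsto qxr^\top$ with $q\in O(p)$, $r\in O(k)$ that preserve $M$. In (G), let $G=O(p)$ act by conjugation. Then $G$ is transitive on $M$ and acts orthogonally on $\A$, and $V_a$ and $\ell_a$ are equivariant in $a$. So $L$ and the volume are $G$-invariant.

Let $\bar x=x$ in (S) and $\bar x=x-\frac kpI$ in (G). The stabilizer of $x$ is a copy of $O(k)\times O(p-k)$, and block matrices show that the only elements of $\A$ it fixes are the multiples of $\bar x$. Therefore every equivariant linear map $\A\to C^\infty(M)$ is a multiple of $a\mapsto\ell_a$. This applies to $L\ell_a$ and to $\dive V_a$.

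To find the multiple for the divergence, fix $x$ and take $a=\bar x$. Then $V_a(x)=0$, so $\dive V_a(x)$ is the trace of the linearization of $V_a$ at $x$. In (S) the linearization is $v\mapsto-v-xx^\top v$. Its trace is $-k(k-1)-k(p-k)=-k(p-1)$, while $\ell_a(x)=k$. In (G) it is $v\mapsto-v$. Its trace is $-k(p-k)$, while $\ell_a(x)=k(p-k)/p$. In both cases $\dive V_a=-\gamma\ell_a$, which gives the formula for $L_i$.

Next, $\sum_i\ell_i(x)V_i(x)=V_{\bar x}(x)=0$, and the invariant functions $\sum_iV_i\ell_i$ and $\sum_i\ell_i^2$ are constant. Hence, for all real $b,b'$,
\begin{equation}\label{eq:casimir}
\sum_i(bV_i+b'\ell_i)^2=2b^2L+\mathrm{const}.
\end{equation}
In particular $L^*=\frac12\sum_i(V_i-\gamma\ell_i)^2$ differs from $L$ by a constant, which is zero since $\langle L^*1,1\rangle=0$. The formula for $L_0$ follows from \eqref{eq:casimir} as well.
\end{proof}

Let $\calS_1$ be the span of the $k\times k$ minors of the $(p+k)\times k$ matrix $\binom{x}{I_k}$ in (S), and of the matrix $x$ in (G). It contains $1$; in (G) this is the sum of the principal minors. Let $\calS_N$ be the span of the products of $N$ elements of $\calS_1$, with $\calS_0=\R$.

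\begin{lemma}\label{lem:inv}
For each $a\in\A$, the operator $V_a+sN\ell_a$ preserves $\calS_N$.
\end{lemma}

\begin{proof}
By the Leibniz rule it suffices to treat $N=1$. In (S), put $\xi=\binom{x}{I_k}$ and $J=\left(\begin{smallmatrix}0&a\\a^\top&0\end{smallmatrix}\right)$. Then
\[
J\xi=\binom{V_a(x)}{0}+\xi\,a^\top x .
\]
Let $f(x)=\hat f(\xi)$, where $\hat f$ is a linear combination of maximal minors. Since $\hat f(\xi r)=\hat f(\xi)\det r$ for $k\times k$ matrices $r$,
\[
\tfrac d{dt}\big|_{t=0}\hat f(e^{tJ}\xi)=V_af+\ell_af .
\]
The left side lies in $\calS_1$ by the Cauchy--Binet formula.

In (G), let $\omega\in\bigwedge^k\R^p$ be a unit Pl\"ucker vector of the range of $x$. Then $\bigwedge^kx=\omega\omega^\top$, so $\calS_1$ consists of the functions $f(x)=Q(\omega)$ with $Q$ a quadratic form. Let $x_t$ be the projection onto the range of $e^{ta}x$, and let $\omega_t=(\bigwedge^ke^{ta})\omega$. At $t=0$, the derivative of $x_t$ is $V_a(x)$ and that of $|\omega_t|^2$ is $2\ell_a(x)$. Differentiating $Q(\omega_t)=|\omega_t|^2f(x_t)$ shows that $V_af+2\ell_af$ is again a quadratic form in $\omega$.
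\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:I}, part 2]
For $\rho=\rho_N$, \eqref{eq:ops} reads $L_i=-\rho_N(V_i+sN\ell_i)$. These operators preserve $\calS_N$ by Lemma~\ref{lem:inv}. By \eqref{eq:casimir}, so does $L^*=L$. Hence $\calS_N$ is a linear filter.

The space $\calS_1$ contains $1$ and $s\ell_a=(V_a+s\ell_a)1$. So $\calS_N$ contains the polynomials of degree at most $N$, and it consists of polynomials of degree at most $kN$. Since $M$ is a real algebraic set of dimension $n$, its Hilbert polynomial gives $\dim\calS_N=O((N+1)^n)$. Finally, $N+1\le\kappa/|\rho_N|$.
\end{proof}

\begin{remark}
On the circle, $\rho_N=-\kappa/(N+1)$. Write the unnormalized density as $\sum_jw_je^{\ii j\phi}$ and put $Y=Y^1+\ii Y^2$. Then
\begin{multline*}
dw_j=-\frac{j^2}2w_j\,dt+\frac\kappa2\Big(1-\frac j{N+1}\Big)w_{j-1}\,d\overline Y\\
+\frac\kappa2\Big(1+\frac j{N+1}\Big)w_{j+1}\,dY .
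\end{multline*}
The modes with $|j|\le N$ never excite the others. In all the examples, $\calS_N$ remains a linear filter if we add a drift $V_0$ from the Lie algebra of $G$, such as a known angular velocity.
\end{remark}

\subsection{Quantization and minimality}

\begin{proof}[Proof of Main Theorem~\ref{thm:I}, parts 1 and 3]
Existence at $\rho_N$ follows from part 2 and Lemma~\ref{lem:linear}. For the converse we bound $\calT$ from below. By \eqref{eq:ops}, $\psi$ is constant.

Extend $V_a$ and $\ell_a$ complex linearly in $a$, and let $u=e_1+\ii e_2\in\mathbb C^p$, so that $u^\top u=0$. In (S) take $a=uv^\top$, where $v=1$ if $k=1$ and $v=e_1-\ii e_2\in\mathbb C^k$ if $k\ge2$. In (G) take $a=uu^\top$. The function $z=\ell_a$ is not identically zero, and rotations of the $(e_1,e_2)$-plane of $\R^p$ multiply it by arbitrary phases. So its powers are linearly independent. Matrix multiplication gives
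\begin{gather*}
V_az=\tr(a^\top V_a)=-sz^2,\\
\sum_i(V_iz)^2=\tr(V_a^\top V_a)=-2\alpha z^2,
\end{gather*}
where $\alpha=\frac12$ in (S) with $k=1$, and $\alpha=1$ otherwise. The operator $A=-\rho V_a+(\kappa+\gamma\rho)\ell_a$ lies in $\calE\otimes\mathbb C$, and
\begin{gather*}
Az^j=b_jz^{j+1},\qquad b_j=\kappa+(\gamma+sj)\rho,\\
Lz^j=-\big(\beta j+\alpha j(j-1)\big)z^j .
\end{gather*}
Thus, for any polynomial $Q$,
\[
\big(Q(\ad L_0)A\big)z^j=Q(\delta_j)\,b_j\,z^{j+1},
\]
where the numbers $\delta_j=-(1-\rho^2)(\beta+2\alpha j)$ are distinct.

Fix $r\ge1$. By interpolation there are $A_0,\dots,A_{r-1}\in\calE\otimes\mathbb C$ such that, for $0\le j<r$, $A_iz^j$ equals $b_jz^{j+1}$ if $i=j$ and $0$ otherwise. When the bracket below is expanded and applied to $1$, only the product $A_{r-1}\cdots A_0$ survives:
\[
[A_{r-1},[\dots,[A_1,A_0]\dots]]\,1=b_0\cdots b_{r-1}\,z^r .
\]
Now $b_j=0$ exactly when $\rho=\rho_j$. If $\rho$ is none of the $\rho_j$, then $\calT\otimes\mathbb C$ contains every power of $z$, and Lemma~\ref{lem:rank} excludes all finite-dimensional filters. This proves part 1.

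If $\rho=\rho_N$, then $\calT\otimes\mathbb C$ contains $1,z,\dots,z^N$. On $S^n$, the function $\operatorname{Re}z^j$ is a nonzero spherical harmonic of degree $j$, and the harmonics of each degree form an irreducible representation of $O(n+1)$. The space $\calT$ is $O(n+1)$-invariant, because conjugation fixes $L_0$ and preserves the span of $L_1,\dots,L_m$. So $\calT$ contains all harmonics of degree at most $N$. They span $\calS_N$, which has dimension $\binom{N+n}n+\binom{N+n-1}n$. Lemma~\ref{lem:rank} gives $d\ge\dim\calS_N-1$ for every filter, and Lemma~\ref{lem:linear} attains this value.
\end{proof}

\section{The lower bound}

We return to the general model, with the signal fixed and $h$ an embedding. Given a linear filter $\calS$, let
\[
\calN=\{u\in C^\infty(M):\langle u,w\rangle=0\text{ for all }w\in\calS\}.
\]
This space is invariant under $L$, $e^{tL}$ and $T_1,\dots,T_m$. Define
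\[
\lambda=\inf\{\|\grad u\|:u\in\calN,\ \|u\|=1\},\quad K=-\Delta-\lambda^2 .
\]
A minimizer $\varphi$ exists in the $H^1$ closure of $\calN$. It satisfies $K\varphi\in\calS$, so it is smooth and belongs to $\calN$. We show that every function orthogonal to $\calS$ has high frequency.

\begin{proposition}\label{prop:freq}
There is $c_1>0$, depending only on $L$ and $h$, such that $\varepsilon\le c_1$ implies $\varepsilon\lambda\ge c_1$ for every linear filter.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of correlations and linear filters along which $\varepsilon\to0$ and $\varepsilon\lambda\to0$. We omit its index; all limits and $O$, $o$ symbols refer to it.

\emph{Step 1: $\lambda\to\infty$.} If not, pass to a subsequence on which $\lambda$ is bounded and $\varphi$ converges in $L^2$ to a unit vector $\varphi_\infty$. Let $\calN_\infty$ be the closed space of those $u\in L^2$ whose distance to $\calN$ tends to zero. If elements $u'\in\calN$ converge to $u$ in $L^2$ and $t>0$, then $e^{tL}u'\to e^{tL}u$ in $H^1$. Hence $T_ie^{tL}u'\to h^ie^{tL}u$ in $L^2$. Letting $t\to0$, we see that $\calN_\infty$ is invariant under multiplication by each $h^i$. Since $h$ is injective, the Stone--Weierstrass theorem gives $C(M)\varphi_\infty\subset\calN_\infty$.

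Each $\calS$ contains a probability density $w$, and so also the stationary density $w_\infty=\lim_{t\to\infty}e^{tL^*}w$, which is positive. Thus $w_\infty$ is orthogonal to $C(M)\varphi_\infty$. This forces $\varphi_\infty=0$, a contradiction.

\emph{Step 2: smoothing the minimizer.} Put $\|u\|_r=\|(1-\lambda^{-2}\Delta)^{r/2}u\|$. For a fixed integer $r\ge0$, this norm is equivalent to $\sum_{j\le r}\lambda^{-j}\|\nabla^ju\|$, uniformly in $\lambda\ge1$.

The operator $K'=-2L-\lambda^2=K-2F$ preserves $\calN$. So $K'\varphi$ is orthogonal to $K\varphi$, which gives $\|K\varphi\|\le2\|F\varphi\|=O(\lambda)$. Consequently $\|K'\varphi\|=O(\lambda)$ and $\|\varphi\|_2=O(1)$.

For large $\lambda$, let $R=2(1-2\lambda^{-2}L)^{-1}$. Since $\|\lambda^{-2}Fu\|_r\le C\lambda^{-1}\|u\|_{r+1}$, a Neumann series gives $\|Ru\|_{r+2}\le C\|u\|_r$ for $r\le4$. The operator $1-2\lambda^{-2}L^*$ is injective, hence bijective, on $\calS$, so $R$ preserves $\calN$. Also, $R$ commutes with $K'$, and $R-1=-\frac12\lambda^{-2}RK'$. It follows that $f=R^2\varphi$ lies in $\calN$ and satisfies
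\begin{equation}\label{eq:f}
\begin{gathered}
\|f-\varphi\|=O(\lambda^{-1}),\qquad\|f\|_6=O(1),\\
\|Kf\|_4\le\|R^2K'\varphi\|_4+2\|Ff\|_4=O(\lambda).
\end{gathered}
\end{equation}

\emph{Step 3: trial functions.} Call a sequence of differential operators $D$ \emph{tame} if they have order at most $3$ and, in a fixed finite atlas, the coefficients of the derivatives of order $j$ are $O(\lambda^{-j})$ in $C^2$. Then $\|Du\|\le C\|u\|_3$ and $\|[\Delta,D]u\|\le C\lambda\|u\|_4$. By \eqref{eq:f},
\begin{equation}\label{eq:tame}
\|Df\|=O(1),\qquad\|KDf\|=O(\lambda).
\end{equation}
Fix $i\ge1$, and put $T=T_i$ and
\[
S=\lambda^{-1}[L,T]=\lambda^{-1}\big(\grad h^i+(Lh^i)+[L,B_i]\big).
\]
Both operators preserve $\calN$. The commutator $[L,B_i]$ has order at most $2$, and its coefficients are $O(\varepsilon)$ in $C^3$. Since $\varepsilon\lambda\to0$, the operators $T$, $S$, $T^2$ and $TS$ are tame. Since $T^*-T=-2B_i-\dive B_i$, each of $(T^*-T)T$ and $(T^*-T)S$ is $\varepsilon\lambda$ times a tame operator. With $y=\lambda^{-1}(\grad h^i)(f)$, we have, in $L^2$,
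\begin{equation}\label{eq:lead}
\begin{gathered}
Tf=h^if+o(1),\qquad Sf=y+o(1),\\
[K,T]f=-2\lambda y+o(\lambda).
\end{gathered}
\end{equation}

\emph{Step 4: the Cauchy--Schwarz inequality.} By the definition of $\lambda$, the symmetric form $q(u,u')=\langle Ku,u'\rangle$ is positive semidefinite on $\calN$. Moreover $q(\varphi,\cdot)=0$ on $\calN$. For $D=T$ or $D=S$,
\begin{multline*}
q(Tf,Df)=\langle[K,T]f,Df\rangle+\langle Kf,TDf\rangle\\
+\langle Kf,(T^*-T)Df\rangle .
\end{multline*}
As $TDf\in\calN$, the second term equals $\langle f-\varphi,KTDf\rangle$, which is $O(1)$ by \eqref{eq:f} and \eqref{eq:tame}. The third term is $O(\varepsilon\lambda^2)=o(\lambda)$. Using \eqref{eq:lead}, an integration by parts in the first line below, and \eqref{eq:tame} in the last, we obtain
\begin{align*}
q(Tf,Tf)&=\int_Mf^2\dive(h^i\grad h^i)+o(\lambda)=o(\lambda),\\
q(Tf,Sf)&=-2\lambda\|y\|^2+o(\lambda),\\
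q(Sf,Sf)&=O(\lambda).
\end{align*}
The Cauchy--Schwarz inequality for $q$ forces $\|y\|\to0$. This holds for every $i$, and $h$ is an immersion, so $\|\grad f\|=o(\lambda)$. But $f\in\calN$ gives $\|\grad f\|\ge\lambda\|f\|$, and $\|f\|\to1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:II}]
If $\varepsilon>c_1$, the bound follows from $\dim\calS\ge1$. Otherwise $\varepsilon\lambda\ge c_1$, and in particular $\lambda>0$. The span of the eigenfunctions of $-\Delta$ with eigenvalue below $\lambda^2$ meets $\calN$ only in $0$, so its dimension is at most $\dim\calS$. By Weyl's law, and since $0$ is an eigenvalue, that dimension is at least $c_2\lambda^n$, with $c_2>0$ depending only on the metric. Hence $\varepsilon^n\dim\calS\ge c_2c_1^n$.

In the nonresonant case, Lemmas~\ref{lem:rank} and~\ref{lem:res} turn a filter of dimension $d$ into a linear filter $\calT$ with $\dim\calT\le d+1$.
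\end{proof}

\begin{remark}\label{rem:torus}
In \eqref{eq:example}, $\varepsilon$ is a constant multiple of $|\rho|$, so Main Theorem~\ref{thm:I} shows that the exponent for linear filters is sharp for every $n$. On the torus, $n$ independent copies of the circle model with $\rho=\rho_N$ and uniform prior have a nonlinear filter of dimension $2nN=O(\varepsilon^{-1})$. Thus for $n\ge2$ the bound fails for general filters without nonresonance.
\end{remark}

\section{Nonexistence of finite-dimensional estimation algebras}

When $B\ne0$, the generators $L_i$ are no longer multiplication operators, and the critical point argument of \cite{KSY} does not apply. We use the spectrum of $\ad L_0$ instead.

\begin{lemma}\label{lem:imag}
Let the correlation be imperfect. If $A\ne0$ is a differential operator with smooth complex coefficients and $[L_0,A]=\zeta A$, then $\operatorname{Re}\zeta=0$.
\end{lemma}

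\begin{proof}
Let $r$ be the order of $A$, and put $A_\pm=\frac12(A\pm(-1)^rA^*)$ and $D_\pm=\frac12(L_0\pm L_0^*)$. Separating the eigenvalue equation according to its sign under the adjoint gives
\begin{align*}
[D_+,A_+]+[D_-,A_-]&=\zeta A_-,\\
[D_+,A_-]+[D_-,A_+]&=\zeta A_+ .
\end{align*}
The operators $D_+,D_-,A_+,A_-$ have orders at most $2,1,r,r-1$. Let $\eta,f,a,b$ be their symbols of these orders, obtained by replacing $\partial_j$ with $\xi_j$. Then $\eta$ is positive definite, $f$ is real, and $a\ne0$. The symbols of order $r+1$ in the first equation and of order $r$ in the second give the Poisson bracket relations
\[
\{\eta,a\}=0,\qquad\{\eta,b\}+\{f,a\}=\zeta a .
\]
Multiply the second relation by $\bar ae^{-\eta}$ and integrate over $T^*M$ with respect to Liouville measure. Since $\{\eta,\bar ae^{-\eta}\}=0$, the term containing $b$ integrates to zero. Taking real parts and integrating by parts,
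\begin{align*}
2\operatorname{Re}\zeta\int|a|^2e^{-\eta}&=\int\{f,|a|^2\}e^{-\eta}\\
&=\int f\,\{|a|^2,e^{-\eta}\}=0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:III}]
Suppose that the correlation is imperfect and $\dim\calE<\infty$. For $A\in\calE$,
\[
(T_0-\mu_0)A^*\chi=-[L_0,A]^*\chi .
\]
So $T_0-\mu_0$ preserves the finite-dimensional space $\{A^*\chi:A\in\calE\}$, and by Lemma~\ref{lem:imag} its eigenvalues there have real part zero. As $\mu_0$ is algebraically simple and strictly dominant, this space lies in $\R\chi$. Thus $\chi$ is an eigenfunction of every $T_i$, and hence of $L=T_0+\frac12\sum_{i\ge1}T_i^2$. Evaluating at a maximum and a minimum of $\chi>0$ shows that $L\chi=0$, so $\chi$ is constant by the strong maximum principle. Therefore each $h^i=T_i1$ is constant.

Now take \eqref{eq:example} with $\rho=\pm1$. The operators $V_i+s\ell_i$ generate a Lie algebra of operators of order at most one that preserves $\calS_1$. It acts faithfully there, since $\calS_1$ contains $1$ and all $\ell_a$, so it is finite-dimensional. For each real $b$, the map $V+f\mapsto V+bf$ on operators of order at most one preserves brackets. By \eqref{eq:ops}, $L_1,\dots,L_m$ therefore generate a finite-dimensional Lie algebra, and $L_0$ is a constant.
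\end{proof}

\section{Conclusion}

The theorem of Kang, Salmon and Yau on estimation algebras extends to all imperfect correlations and fails for some perfect ones. The nonexistence of filters is less stable. On Stiefel and Grassmann manifolds it fails along a sequence of correlations tending to zero, where the infinite-dimensional algebra acts on $\calS_N$ through a finite-dimensional quotient. What remains true for every sensor that is an embedding is the sharp bound of order $\varepsilon^{-n}$ on the size of a linear filter. For arbitrary non-constant sensors and arbitrary smooth filters, we have shown only that the dimension tends to infinity as $B\to0$. We do not know whether it must grow at least like $\varepsilon^{-1}$, the rate attained on the circle.

\end{document}
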